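\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Size-Independent Error Bounds and Optimal Pseudo-Counts\\ for the Mean-Field Inference of $O(m)$ Spin Networks at Large $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field (MF) inference reads the couplings of a spin network off its inverse correlation matrix. Barton, Cocco, De Leonardis and Monasson argued, by a formal expansion at fixed size $N$, that for $m$-component spins its error is of order $1/m$ and calls for a pseudo-count of the same order. We establish this picture for large networks with couplings of arbitrary signs, in zero field and with perfect sampling. First, for every $N$ and at every fixed temperature, the MF error per site in trace norm is $O(1/m)$ if the couplings have bounded absolute row sums, and $O(1/\sqrt m)$ if they have bounded operator norm. Second, let $C$ be any correlation matrix with spectrum in $[1/\kappa,\kappa]$, and let $m\ge L(\kappa)(1+\log N)$. Then a unique $O(m)$ model reproduces $C$. It obeys the Poincar\'e inequality of the Gaussian with covariance $C$ up to a factor $1+O(1/m)$, and its couplings have a $1/m$ expansion to all orders in operator norm. For finite-range couplings on a lattice whose spherical model has bounded spectrum and a gap, the same holds for large $m$ and all $N$. Third, in both settings and for extensive correlations, the pseudo-count minimizing the variance of the error on the energy is $\alpha_1(C)/m+O(1/m^2)$, with an explicit $\alpha_1(C)\in(0,2)$.
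\end{abstract}

\maketitle

\section{Introduction}

Pairwise spin models are widely fitted to data in order to separate direct interactions from indirect correlations, for instance among neurons \cite{schneidman} or among the residues of a protein \cite{morcos}. The cheapest method is the mean-field (MF) one, which treats the spins as Gaussian and inverts their correlation matrix. It is routinely applied to large, loopy, strongly coupled networks. Its exact properties are understood for special graphs such as trees \cite{loh}, while its usual derivations and refinements start from weak coupling \cite{jacquin}.

Barton, Cocco, De Leonardis and Monasson \cite{barton} asked why MF inference works best with a pseudo-count that stays finite however many data are available. They proposed that the pseudo-count compensates for the non-Gaussian nature of the spins. For general networks their analytical argument rests on the $O(m)$ model, where $1/m$ measures the distance to Gaussianity. A saddle-point calculation gives an MF error, and optimal penalties, of order $1/m$. That calculation is formal and is done at fixed size $N$. The integral has $N$ variables and large parameter $m$, so it gives no control in the regime $N\gg m$ that it is meant to explain.

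Rigorous work on large $m$ has addressed the direct problem. The convergence to the spherical model \cite{stanley,kac} was extended to inhomogeneous and disordered interactions \cite{knops,kkps}, and to correlations for translation-invariant interactions \cite{shcherbina}. Kupiainen \cite{kupiainen} proved, using reflection positivity, that the $1/m$ expansion of the lattice ferromagnet is asymptotic above the spherical critical temperature. Gaussian limits on periodic lattices are studied in \cite{aru,jiang}. On general networks, spectral gaps are known under high-temperature conditions. In our normalization these require that the spectral width of the coupling matrix \cite{bb}, or its absolute row sums \cite{leake}, be smaller than one.

Here we treat the inverse problem on general networks, with no condition of sign, symmetry or smallness on the couplings. We obtain three results.
\begin{itemize}
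\item MF inference becomes exact on average over the sites as $m\to\infty$, uniformly in $N$, for all couplings of bounded operator norm. This includes critical, ordered and glassy systems. With bounded absolute row sums the rate is $1/m$, which is optimal (Theorem~\ref{t1}).
\item For any well-conditioned correlation matrix, and for sizes up to $N=e^{\text{const}\cdot m}$, the inverse problem has a solution with a complete $1/m$ expansion in operator norm (Theorem~\ref{t2}). No geometry or decay of correlations is assumed. For finite-range lattice couplings with a well-conditioned spherical model, the bound on $N$ is not needed (Theorem~\ref{t3}).
\item In these two settings, and for extensive correlations, we compute the optimal uniform pseudo-count up to $O(1/m^2)$. Its leading coefficient is always positive and smaller than two (Theorem~\ref{t4}).
\end{itemize}
All statements concern zero field and perfect sampling. They do not cover the Ising case $m=1$ or the Potts model.

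The main idea behind Theorems~\ref{t2} and \ref{t3} is geometric. We equip the product of the $N$ spheres with the metric given by the Gaussian precision matrix. In this metric the Langevin drift is that of the Gaussian model, up to an explicit term of order $1/m$. We then show that a bound on this term improves itself. We borrow several tools: constrained diffusions \cite{clv}, synchronous coupling at large $m$ \cite{sszz}, transport-information inequalities \cite{glwy}, the iteration of loop equations from random matrix theory \cite{bg}, and norm bounds on diagrams in the spirit of \cite{ms}.

Section~\ref{s2} fixes the notation and treats two spins. Section~\ref{s3} bounds the MF error at any temperature. Section~\ref{s4} solves the inverse problem, using an expansion that is proved in Section~\ref{s5}. The pseudo-count is studied in Section~\ref{s6}.

\section{Reminder on the $O(m)$ model and mean-field inference}\label{s2}

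\subsection{Model and notation}

A configuration is $\sigma=(\sigma_1,\dots,\sigma_N)$, with $\sigma_i\in\mathbb R^m$, $|\sigma_i|^2=m$ and $m\ge2$. We call $\Sigma$ the set of configurations. Matrices of size $N$ act on the site index. For a symmetric $J$ with zero diagonal, the measure $\mu$ has density proportional to $\exp(\frac12\sigma\cdot J\sigma)$ with respect to the uniform measure on $\Sigma$. Its average is $\av\cdot$. We set
\begin{equation}
Q_{ij}=\frac{\sigma_i\cdot\sigma_j}m,\qquad C=\av Q,\qquad K=C^{-1},\qquad H=C\circ C,
\end{equation}
where $\circ$ is the entrywise product. The couplings inferred without and with a pseudo-count $\alpha\in[0,1]$ are
\begin{equation}
J^{MF}=-\off K,\qquad J^{PC}(\alpha)=-\off\big[(1-\alpha)C+\alpha I\big]^{-1},
\end{equation}
where $\off$ sets the diagonal to zero. The symbol $\diag$ turns a vector into a diagonal matrix, and extracts the diagonal of a matrix.

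We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. The gradient $\nabla f$ of a function on $\Sigma$ is tangential. Lipschitz constants refer to the distance $|\sigma-\sigma'|$. The letter $L$ denotes constants that may change from line to line and never depend on $N$ or $m$.

A correlation matrix is a positive semidefinite matrix with unit diagonal. By the Schur product theorem, entrywise multiplication by such a matrix preserves the order $\succeq$. It also fixes diagonal matrices, so it preserves upper and lower bounds on the spectrum. We also use $\|B\circ B'\|\le\|B\|\,\|B'\|$.

\subsection{Two Gaussian precision matrices}

Any symmetric $A$ with $\off A=-J$ gives $\mu\propto\exp(-\frac12\sigma\cdot A\sigma)$ on $\Sigma$. Two choices of the diagonal will be useful.

The first is the spherical model with one multiplier per site \cite{knops}. The strictly concave function $\log\det\Gamma+\tr J\Gamma$ has a unique maximizer $\Gamma^*\succ0$ among correlation matrices. Stationarity gives
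\begin{equation}
A^*:=(\Gamma^*)^{-1}=\diag(\lambda^*)-J,\qquad \lambda_i^*=1+(J\Gamma^*)_{ii}>0.
\end{equation}
The second choice uses the true correlations:
\begin{equation}\label{abar}
\off\bar A=-J,\qquad \bar A_{ii}=1-\frac2m+(JC)_{ii}.
\end{equation}

\subsection{A toy model with two spins}\label{toy}

For $N=2$, the overlap $Q_{12}$ has density proportional to $(1-Q_{12}^2)^{(m-3)/2}e^{mJ_{12}Q_{12}}$. Let $c$ be its mean. An integration by parts gives $J_{12}(1-c^2-\Var Q_{12})=(1-1/m)c$. Laplace's method gives $\Var Q_{12}=(1-c^2)^2/[m(1+c^2)]+O(m^{-2})$. Hence
\begin{equation}\label{two}
J_{12}=\frac c{1-c^2}-\frac{2c^3}{m(1-c^4)}+O(m^{-2}).
\end{equation}
The first term is the MF coupling. Its error is removed, at this order, by the pseudo-count $\alpha=2c^2(1-c^2)/[m(1+c^2)^2]$.

\section{Error of mean-field inference at any temperature}\label{s3}

\begin{theorem}\label{t1}
Let $N$, $J$ and $m\ge2$ be arbitrary. Put $\beta=\|J\|$ and $\omega=\max_i\sum_j|J_{ij}|$. Then
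\begin{equation}\label{t1a}
\frac1N\|J^{MF}-J\|_{\rm tr}\le70\,\min\left\{\frac{(1+\omega)^2}m,\ \frac{(1+\beta)^{3/2}}{\sqrt m}\right\}.
\end{equation}
For every $\delta\in(0,1)$ there is a set of at most $\delta N$ sites such that, for all $i,j$ outside it,
\begin{equation}\label{t1b}
|J^{MF}_{ij}-J_{ij}|\le\frac{100\,(1+\beta)^2}{\delta^{3/2}\,m}.
\end{equation}
If $J$ is invariant under a transitive group of permutations, (\ref{t1b}) holds for all pairs with $\delta=1$.
\end{theorem}

By (\ref{two}), a network of disjoint pairs shows that the rate $1/m$ cannot be improved.

\subsection{An exact expression for the error}

Let $P_i=I-\sigma_i\sigma_i^T/m$ and $\vartheta=1-1/m$. Integration by parts on the $i$-th sphere reads
\begin{equation}\label{ibp}
\av{\nabla_if}=\av{\pi_if},\qquad \pi_i=\vartheta\sigma_i-P_i(J\sigma)_i=\lambda_i\sigma_i-(J\sigma)_i,\qquad \lambda_i=\vartheta+(JQ)_{ii}.
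\end{equation}
With $u_i=\lambda_i-\lambda_i^*$ we have $\pi=A^*\sigma+\diag(u)\sigma$.

Applying (\ref{ibp}) to the components of $\sigma_j$ gives $\av{\pi_i\cdot\sigma_j}/m=\vartheta\delta_{ij}$. Applying it to those of $\pi_j$, and using $\tr P_iP_j=m-2+Q_{ij}^2$, gives the matrix $F_{ij}=\av{\pi_i\cdot\pi_j}/m$:
\begin{equation}
F_{ii}=\vartheta\av{\lambda_i},\qquad F_{ij}=-J_{ij}\Big(1-\frac2m+\frac{\av{Q_{ij}^2}}m\Big)\quad(i\ne j).
\end{equation}
The least-squares approximation of $\pi_i$ by a linear combination of the spins is $\vartheta(K\sigma)_i$. The Gram matrix of the residuals is therefore $E=F-\vartheta^2K\succeq0$. Comparing with the approximations $(A^*\sigma)_i$ and $0$, we get
\begin{equation}\label{Eii}
E_{ii}\le\min\big\{\av{u_i^2},\ \lambda_i^*+\av{u_i^2}^{1/2}\big\}.
\end{equation}
The off-diagonal part of the definition of $E$ is the identity
\begin{equation}\label{exact}
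\vartheta^2(J^{MF}-J)=\off E+\frac1mJ\circ\av{Q\circ Q}-\frac J{m^2}.
\end{equation}

\subsection{Local energies concentrate in every phase}

Apply (\ref{ibp}) at site $k$ to the components of $f\sigma_i$, multiply by $\Gamma^*_{ik}$, and sum over $k$. Since $\Gamma^*_{ii}=1$,
\begin{equation}
m\big\langle f\,[(\Gamma^*\circ Q)u]_i\big\rangle=-\av f+\sum_k\Gamma^*_{ik}\av{\sigma_i\cdot\nabla_kf}.
\end{equation}
We take $f=u_i$, for which $\sigma_i\cdot\nabla_ku_i=J_{ik}(1-Q_{ik}^2)$, and sum over $i$:
\begin{equation}\label{sumrule}
m\av{u\cdot(\Gamma^*\circ Q)u}=\frac Nm+2\tr J\Gamma^*-\tr JC-\av{\tr J(\Gamma^*\circ Q\circ Q)}\le(1+4\beta)N.
\end{equation}
The inequality holds because each trace pairs $J$ with a correlation matrix. Note that no upper bound on $\Gamma^*$ or $C$ is needed.

Put $d_i=\lambda^*_i+\beta$ and $e_i=\av{u_i^2}/d_i$. From $A^*\preceq\diag(d)$ we get $\Gamma^*\circ Q\succeq\diag(d)^{-1}$, so that
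\begin{equation}\label{de}
\sum_ie_i\le\frac{(1+4\beta)N}m,\qquad \max_id_i\le1+2\omega,\qquad |d|\le(1+2\beta)\sqrt N.
\end{equation}
The second bound uses $\beta\le\omega$, and the third uses $(J\Gamma^*)_{ii}^2\le(J\Gamma^*J)_{ii}$.

By (\ref{Eii}), $E_{ii}\le d_ie_i$. Treating $e_i\le1$ and $e_i>1$ separately, we also have $E_{ii}\le2d_i\sqrt{e_i}$. Hence
\[
\frac{\tr E}N\le8\min\left\{\frac{(1+\omega)^2}m,\ \frac{(1+\beta)^{3/2}}{\sqrt m}\right\}.
\]
Now $\|\off E\|_{\rm tr}\le2\tr E$ and $\vartheta^{-2}\le4$, and the last two terms of (\ref{exact}) have total operator norm at most $3\beta/(2m)$. This proves (\ref{t1a}).

By (\ref{de}), all but $\delta N$ sites satisfy both $d_i\le(1+2\beta)\sqrt{2/\delta}$ and $e_i\le2(1+4\beta)/(\delta m)$. At those sites $E_{ii}\le23(1+\beta)^2/(\delta^{3/2}m)$. Since $|E_{ij}|^2\le E_{ii}E_{jj}$, (\ref{exact}) gives (\ref{t1b}). In the transitive case $d_i$ and $e_i$ do not depend on $i$, and no site has to be removed. \eop

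\section{The inverse $O(m)$ problem for large but finite $m$}\label{s4}

\begin{theorem}\label{t2}
For every $\kappa\ge1$ there is $L=L(\kappa)$ with the following property. Let $C$ be a correlation matrix of size $N$ with spectrum in $[1/\kappa,\kappa]$, and let $m\ge L(1+\log N)$. Then there is a unique $J$ such that $\av Q=C$. For all smooth $f$,
\begin{equation}\label{poinc}
\Var f\le\Big(1+\frac Lm\Big)\av{\nabla f\cdot C\nabla f}.
\end{equation}
There are matrices $J_l(C)$, independent of $m$ and with $\|J_l\|\le L_l$, such that for every $\ell\ge0$
\begin{equation}\label{expan}
\Big\|J-J^{MF}-\sum_{l=1}^\ell\frac{J_l(C)}{m^l}\Big\|\le\frac{L_\ell}{m^{\ell+1}},\qquad J_1(C)=2\off(C\circ H^{-1}).
\end{equation}
The constants $L_\ell$ depend only on $\kappa$ and $\ell$.
\end{theorem}

\begin{theorem}\label{t3}
Let the sites form any finite subset of $\mathbb Z^d$ or of a $d$-dimensional discrete torus. Assume that $J$ has range at most $r$, and that $A^*$ has spectrum in $[1/\kappa,\kappa]$. If $m\ge L(\kappa,d,r)$, then $\|C-\Gamma^*\|\le L/m$, and (\ref{poinc}) and (\ref{expan}) hold with constants that also depend on $d$ and $r$. Moreover ${\rm Ent}_\mu(f^2)\le2(1+L/m)\av{\nabla f\cdot C\nabla f}$.
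\end{theorem}

The matrix $J_1$ has the form predicted in Section V of \cite{barton}, with an additional factor 2. This factor agrees with the independent calculation (\ref{two}).

Both theorems use the following statement. Its proof, in Section~\ref{s5}, does not depend on the present section.

\begin{proposition}\label{prop}
Assume that $\bar A$ has spectrum in $[1/\Lambda,\Lambda]$, and that $\Var f\le2\Lambda\av{|\nabla f|^2}$ for all smooth $f$. If $m\ge L(\Lambda)$, then $C$ has spectrum in $[1/(2\Lambda),2\Lambda]$, and for every $\ell\ge0$
\begin{equation}\label{Aexp}
\Big\|\bar A-K-\sum_{l=1}^\ell\frac{A_l(C)}{m^l}\Big\|\le\frac{L_\ell}{m^{\ell+1}},\qquad A_1=-2\,C\circ H^{-1},
\end{equation}
where the $A_l(C)$ do not depend on $m$ and $\|A_l\|\le L_l$. For every symmetric $B$,
\begin{equation}\label{var}
\Var\Big(\frac12\sigma\cdot B\sigma\Big)=\frac m2\mathcal B(B)+O(\|B\|_F^2),\qquad \mathcal B(B)=\tr(BC)^2-v\cdot H^{-1}v,\quad v=\diag(CBC).
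\end{equation}
All constants depend only on $\Lambda$ and on the order.
\end{proposition}

\subsection{Langevin dynamics in the Gaussian metric}

Let $A$ be symmetric, with $\off A=-J$ and spectrum in $[1/\Lambda,\Lambda]$, and let $\Gamma=A^{-1}$. In this subsection and the next, $L$ depends only on $\Lambda$. Define $S:\mathbb R^N\to\mathbb R^{Nm}$ by $(Sx)_i=x_i\sigma_i$, and
\begin{equation}
M=\frac{S^T\Gamma S}m=\Gamma\circ Q,\qquad \Pi=\Gamma^{1/2}S(mM)^{-1}S^T\Gamma^{1/2},\qquad \mathcal G=\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}.
\end{equation}
The matrix $\Pi$ is an orthogonal projection. For {\em every} configuration, $M$ has spectrum in $[1/\Lambda,\Lambda]$.

These formulas make sense near $\Sigma$, where we define
\[
\mathcal Lf=e^{\sigma\cdot A\sigma/2}\dv\big(e^{-\sigma\cdot A\sigma/2}\,\mathcal G\nabla f\big)
\]
with ambient derivatives. Since $\mathcal GS=0$, this operator commutes with multiplication by functions of the $|\sigma_i|^2$. It therefore restricts to $\Sigma$, where $-\av{g\mathcal Lf}=\av{\nabla g\cdot\mathcal G\nabla f}$. It is the Langevin generator of $\mu$ for the Riemannian metric $v\cdot Av$.

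Write $\mathcal G=\Gamma-\sum_i\Gamma S_iU_i^T$, where $S_i$ and $U_i$ are the columns of $S$ and of $\Gamma S(mM)^{-1}$. The derivative of $S_i$ along $U_i$ is supported at site $i$, where it equals $\xi_i/m$, with $\xi=(M^{-1}\circ\Gamma)\sigma$. Thus $\mathcal L\sigma=\dv\mathcal G-\mathcal GA\sigma$ takes the form
\begin{equation}\label{drift}
\mathcal L\sigma=-\sigma+\frac zm,\qquad z=\Gamma(Sb-\xi),
\end{equation}
for a smooth function $b:\Sigma\to\mathbb R^N$.

Two identities control $b$. Let $\tau_i=[\Gamma(M^{-1}\circ Q)\Gamma]_{ii}\in[0,\Lambda^3]$, which is the trace of the $i$-th diagonal block of $\Gamma^{1/2}\Pi\Gamma^{1/2}$. The relation $\mathcal L|\sigma_i|^2=0$ gives
\begin{equation}\label{constr}
\frac{\sigma_i\cdot z_i}m=m(1-\Gamma_{ii})+\tau_i.
\end{equation}
Next, $\sigma_i\cdot\xi_i=m$, so the $i$-th diagonal block of $A\mathcal G$ has trace $m-1$. Hence $\av{\sigma_i\cdot(A\mathcal L\sigma)_i}=1-m$. By (\ref{drift}), the left side also equals $-m(AC)_{ii}+\av{b_i}-1$. Therefore
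\begin{equation}\label{meanb}
\av{b_i}=m(A_{ii}-\bar A_{ii}).
\end{equation}

We measure the size of the non-Gaussian drift by
\begin{equation}\label{Y}
Y(\sigma)=1+\max_i|b_i|+\max_i\frac{|z_i|}{\sqrt m}.
\end{equation}
The next estimate compares two configurations, but involves the value of $Y$ at only one of them.

\begin{lemma}\label{lip}
Let $\sigma,\sigma'\in\Sigma$ and $\Delta=\sigma-\sigma'$, and denote by primes the quantities evaluated at $\sigma'$. Then $|\xi-\xi'|\le L|\Delta|$ and
\begin{equation}
\|\Pi-\Pi'\|_F\le\frac{L|\Delta|}{\sqrt m},\qquad |b-b'|+\frac{|z-z'|}{\sqrt m}+|Y-Y'|\le\frac{LY'|\Delta|}{\sqrt m}.
\end{equation}
\end{lemma}

\pf We have $(I-\Pi')\Gamma^{1/2}S=(I-\Pi')\Gamma^{1/2}(S-S')$ and $\|S-S'\|_F=|\Delta|$. Hence $\|(I-\Pi')\Pi\|_F\le\Lambda|\Delta|/\sqrt m$. The bound on $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$ follows. Since $\sqrt{\tau_i}$ is the Frobenius norm of the $i$-th block row of $\Gamma^{1/2}\Pi$, we also get $|\tau-\tau'|\le L|\Delta|/\sqrt m$.

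For $v\in\mathbb R^{Nm}$ and any configuration $\sigma$,
\begin{equation}\label{hs}
\sum_{ij}\Gamma_{ij}^2(v_i\cdot\sigma_j)^2\le\Lambda^2m|v|^2.
\end{equation}
With $v=\Delta$ this gives $\|M-M'\|_F\le L|\Delta|/\sqrt m$, and so the same bound for $M^{-1}-M'^{-1}$. Using (\ref{hs}) again,
\[
\big|v\cdot[(M^{-1}-M'^{-1})\circ\Gamma]\sigma'\big|\le L|\Delta||v|.
\]
Together with $\|M^{-1}\circ\Gamma\|\le\Lambda^2$, this proves the bound on $\xi-\xi'$.

Finally, (\ref{drift}) and (\ref{constr}) give
\begin{align*}
z-z'&=\Gamma\big[S(b-b')+\diag(b')\Delta-(\xi-\xi')\big],\\
M(b-b')&=\tau-\tau'-\frac1m(\Delta_i\cdot z_i')_{i}-\frac1mS^T\Gamma\big[\diag(b')\Delta-(\xi-\xi')\big].
\end{align*}
As $\|S\|=\sqrt m$, the second line bounds $b-b'$. The first line then bounds $z-z'$, and the bound on $Y-Y'$ follows. \eop

In the coordinates $A^{1/2}\sigma$, the manifold $\Sigma$ is isometrically embedded in Euclidean space, with normal projection $\Pi$. The normal part of the drift is the mean curvature vector, and its tangential part is the gradient of the log-density of $\mu$. The Gauss equation therefore gives the Bakry--\'Emery tensor on a tangent vector $v$:
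\begin{equation}\label{ric}
{\rm Ric}_{\mathcal L}(v,v)=-v\cdot A\,\partial_v(\mathcal L\sigma)-\frac12\|\partial_v\Pi\|_F^2\ge\Big(1-\frac{LY}m\Big)\,v\cdot Av.
\end{equation}
The inequality follows from Lemma~\ref{lip}. We recall Bochner's identity \cite{bgl}, in which norms and derivatives refer to the metric $A$:
\begin{equation}\label{boch}
\av{(\mathcal Lf)^2}=\big\langle|{\rm Hess}\,f|^2+{\rm Ric}_{\mathcal L}({\rm grad}\,f,{\rm grad}\,f)\big\rangle.
\end{equation}

\subsection{A bound on the drift improves itself}

On a general network we have no useful pointwise bound on $Y$, and we work with moments instead. Let $q=4+\log N$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$.

\begin{lemma}\label{conc}
Assume that $\|Y\|_q\le R$ and $m\ge m_0(\Lambda,R)$. Then for all 1-Lipschitz $\varphi$, all real $\theta$ and all smooth $f$,
\begin{align}
\log\av{e^{\theta(\varphi-\av\varphi)}}&\le L(|\theta|+\theta^2),\label{gauss}\\
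\Var f&\le(1+LR/m)\av{\nabla f\cdot\Gamma\nabla f}\le2\Lambda\av{|\nabla f|^2}.\label{gap}
\end{align}
The constant $L$ does not depend on $R$.
\end{lemma}

\pf Let $\nu=\rho\mu$ be a probability measure with $\rho$ smooth and positive, and put $\mathcal I=\int\nabla\log\rho\cdot\mathcal G\nabla\log\rho\,d\nu$. Drive the two diffusions
\begin{align*}
d\sigma&=(-\sigma+z/m+\mathcal G\nabla\log\rho)\,dt+\sqrt2\,\Gamma^{1/2}(I-\Pi)\,d\mathsf B,\\
d\sigma'&=(-\sigma'+z'/m)\,dt+\sqrt2\,\Gamma^{1/2}(I-\Pi')\,d\mathsf B
\end{align*}
with the same Brownian motion $\mathsf B$. Start them from their invariant laws, $\nu$ and $\mu$. For $D=\Delta\cdot A\Delta$, It\^o's formula and Lemma~\ref{lip} give
\[
\frac d{dt}\mathbb ED\le-2\,\mathbb ED+\frac{L'}m\mathbb E[Y'D]+2\sqrt{\mathcal I\,\mathbb ED},\qquad L'=L'(\Lambda).
\]
We split according to whether $Y'\le m/L'$, and use $D\le4\Lambda Nm$. The middle term is at most
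\[
\mathbb ED+4\Lambda L'NR\,(L'R/m)^{q-1}\le\mathbb ED+1
\]
for $m\ge m_0$, by the choice of $q$. Thus $\frac d{dt}\mathbb ED\le-\frac12\mathbb ED+1+2\mathcal I$. At a large time we obtain a coupling of $\nu$ and $\mu$ with
\begin{equation}\label{w2i}
\mathbb E|\Delta|^2\le L(1+\mathcal I).
\end{equation}

To prove (\ref{gauss}) we may assume that $\varphi$ is smooth, by mollifying a Lipschitz extension. For $\rho\propto e^{\theta\varphi}$ we have $\mathcal I\le\Lambda\theta^2$. By (\ref{w2i}), the $\theta$-derivative of the left side of (\ref{gauss}) is at most $L(1+|\theta|)$ in absolute value. Integration gives (\ref{gauss}).

Next take $\rho\propto g^2$. Lemma~\ref{lip} gives $Y\le Y'(1+L|\Delta|)$. By (\ref{w2i}) and the Cauchy--Schwarz inequality,
\[
\av{Yg^2}\le LR\,\av{g^2+|{\rm grad}\,g|^2}.
\]
We apply this to $g=(|{\rm grad}\,f|^2+\epsilon)^{1/2}$, which satisfies $|{\rm grad}\,g|\le|{\rm Hess}\,f|$, and let $\epsilon\to0$. With (\ref{ric}) and (\ref{boch}) we get
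\[
\av{(\mathcal Lf)^2}\ge(1-LR/m)\av{|{\rm Hess}\,f|^2+|{\rm grad}\,f|^2}.
\]
So the spectral gap of $-\mathcal L$ is at least $1-LR/m$. Since $\mathcal G\preceq\Gamma$, (\ref{gap}) follows. \eop

\begin{lemma}\label{self}
There is $R_0=R_0(\Lambda)\ge8$ with the following property. If $A=\bar A$, $\|Y\|_q\le R$ and $m\ge m_1(\Lambda,R)\,q$, then $\|Y\|_q\le R_0$.
\end{lemma}

\pf By Lemma~\ref{lip}, the functions $\log Y$, $b_i/Y$ and $\zeta_i=|z_i|/(\sqrt m\,Y)$ are $L/\sqrt m$-Lipschitz. Put $Y_0=\exp\av{\log Y}$. For $m_1$ large, (\ref{gauss}) gives
\begin{equation}\label{Y0}
\|Y\|_q\le2Y_0,\qquad\|1/Y\|_2\le2/Y_0.
\end{equation}
It also shows that $b_i/Y$ and $\zeta_i$ differ from their means by at most $L\sqrt{q/m}$ in $L^q$. Since $N^{1/q}\le e$, the same holds for the maximum of these deviations over $i$.

Because $A=\bar A$, (\ref{meanb}) gives $\av{b_i}=0$. Then (\ref{gap}) and Lemma~\ref{lip} give $|\av{b_i/Y}|\le\|b_i\|_2\le LR/\sqrt m$. Therefore
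\[
\big\|\max_i|b_i|/Y\big\|_q\le\eta:=LR\sqrt{q/m}.
\]
We take $m_1$ so large that $\eta\le1/4$ and $\eta R\le1$. As $q\ge4$, H\"older's inequality gives $\av{\max_ib_i^2}\le1$.

We have $\av z=0$ by (\ref{drift}). The differential of $z_i$ is
\[
v\mapsto\sum_j\Gamma_{ij}\sigma_j\,\partial_vb_j+\big[\Gamma(\diag(b)v-\partial_v\xi)\big]_i.
\]
The first term composes a map of Frobenius norm at most $\Lambda\sqrt m$ with the differential of $b$, whose operator norm is at most $LY/\sqrt m$. The second term has rank at most $m$ and operator norm at most $L(1+\max_j|b_j|)$. Applying (\ref{gap}) to each component, we find
\[
\av{|z_i|^2}\le L(R^2+m)\le L_*^2\,m,
\]
where $L_*$ depends only on $\Lambda$ once $m\ge R^2$. By (\ref{Y0}), $\av{\zeta_i}\le2L_*/Y_0$.

Now divide (\ref{Y}) by $Y$ and take the average. This yields $1\le2(1+L_*)/Y_0+2\eta$. Hence $Y_0\le4(1+L_*)$, and we may take $R_0=8(1+L_*)$. \eop

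\subsection{Case of an arbitrary correlation matrix: proof of Theorem~\ref{t2}}

The functions $Q_{ij}$ with $i<j$, together with the constant 1, are orthogonal under the uniform measure, hence linearly independent. The log-partition function thus has a positive definite Hessian. So $J\mapsto\off\av Q$ is injective and is a local diffeomorphism.

Set $\Lambda=2\kappa$, $R=2R_0(\Lambda)$ and $C_t=(1-t)I+tC$. Let $\mathcal T$ be the set of $t\in[0,1]$ such that
\begin{itemize}
\item $C_t$ is reproduced by some coupling matrix,
\item the corresponding $\bar A$ has spectrum in $[1/\Lambda,\Lambda]$,
\item $\|Y\|_q\le R$, where $Y$ is computed with $A=\bar A$.
\end{itemize}
At $t=0$ we have $J=0$, $\bar A=(1-2/m)I$ and $\xi=\sigma$. Then (\ref{constr}) gives $b=0$, so $Y\le3$ and $0\in\mathcal T$. On $\mathcal T$ the couplings have norm at most $2\Lambda$. Thus $\mathcal T$ is closed, by compactness and continuity.

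Let $t\in\mathcal T$. Lemma~\ref{self} gives $\|Y\|_q\le R/2$. Lemma~\ref{conc} and Proposition~\ref{prop} give $\|\bar A-C_t^{-1}\|\le L/m$. Since $C_t^{-1}$ has spectrum in $[1/\kappa,\kappa]$, that of $\bar A$ lies strictly inside $[1/\Lambda,\Lambda]$. All three conditions therefore persist near $t$, and $\mathcal T$ is open.

Hence $\mathcal T=[0,1]$. At $t=1$, (\ref{Aexp}) gives (\ref{expan}) with $J_l=-\off A_l$. It also gives $\bar A^{-1}\preceq(1+L/m)C$, so (\ref{gap}) gives (\ref{poinc}). \eop

\subsection{Case of finite-range couplings: proof of Theorem~\ref{t3}}

We take $A=A^*$ and use the Combes--Thomas argument \cite{ct}. Suppose that $B\succeq I/\kappa$ has exponentially decaying entries. Conjugating $B$ by the diagonal matrix $e^{\theta\,{\rm dist}(\cdot,j)}$ changes it by at most $1/(2\kappa)$ in operator norm, for a small $\theta>0$ depending only on $\kappa$, $d$ and the decay constants. Hence $|(B^{-1})_{ij}|\le2\kappa\,e^{-\theta\,{\rm dist}(i,j)}$.

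We apply this to $A^*$, and then to $M$, which satisfies $|M_{ij}|\le|\Gamma_{ij}|$. Thus $\Gamma$ and $M^{-1}$ have bounded absolute row sums, uniformly in $\sigma$ and $N$. Since $\Gamma_{ii}=1$, (\ref{constr}) reads $Mb=\tau+S^T\Gamma\xi/m$. Also $|\xi_i|\le\kappa^2\sqrt m$. So $Y\le L$ everywhere.

By (\ref{ric}), the curvature is at least $\varrho=1-L/m$. The Bakry--\'Emery criterion \cite{bgl} then gives
\[
\Var f\le\varrho^{-1}\av{\nabla f\cdot\mathcal G\nabla f},\qquad{\rm Ent}_\mu(f^2)\le2\varrho^{-1}\av{\nabla f\cdot\mathcal G\nabla f}.
\]
By (\ref{meanb}), $\|\bar A-A^*\|\le L/m$. Proposition~\ref{prop} thus applies with $\Lambda=2\kappa$. It yields (\ref{expan}) and $\|C-\Gamma^*\|\le L/m$. Finally $\mathcal G\preceq\Gamma^*\preceq(1+L/m)C$. \eop

\section{Expansion in $1/m$ to all orders}\label{s5}

We now prove Proposition~\ref{prop}. Its assumptions give $\|J\|\le2\Lambda$ and $\|C\|\le2\Lambda$. In this section, constants may depend on the order of the tensors involved.

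\subsection{A norm adapted to diagrams}

A tensor $T$ with at least two indices becomes a matrix when its indices are split into two nonempty groups. Let $\|T\|_*$ be the largest operator norm so obtained. For a tensor with one index, let $\|T\|_*=\max_i|T_i|$. Three rules hold.
\begin{itemize}
\item[(a)] Applying a matrix $B$ to one index of a tensor with at least two indices multiplies the norm by at most $\|B\|$.
\item[(b)] Setting two indices equal, without summing, does not increase the norm.
\item[(c)] The tensor $T_{i\dots}T'_{i\dots}$, glued along one unsummed index $i$, has norm at most $\|T\|_*\|T'\|_*$.
\end{itemize}
Rule (a) is immediate, and (b) amounts to taking a submatrix. Rule (c) is trivial if $i$ is the only index. Otherwise we may assume that $i$ is a row index and that some index of $T$ is a column index. With $T_i$ and $T'_i$ the slices at fixed $i$,
\[
\sum_iT_i^TT_i\otimes T_i'^TT_i'\preceq\max_i\|T'_i\|^2\sum_iT_i^TT_i\otimes I,
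\]
which proves (c). Rules (b) and (c) bound any product of tensors that is connected through shared, unsummed indices.

\begin{lemma}\label{cum}
The cumulant tensors of $\sigma\in\mathbb R^{Nm}$ have norm $\|\cdot\|_*$ at most $L$.
\end{lemma}

\pf The first cumulant vanishes. Let $W_0(h)=\log\av{e^{h\cdot\sigma}}$, and consider the Appell polynomials $\mathcal P_p=\partial_h^p\,e^{h\cdot\sigma-W_0(h)}|_{h=0}$. They have mean zero for $p\ge1$. For a symmetric tensor $T$, we have $\partial_{\sigma_x}(T\cdot\mathcal P_p)=p\,T_x\cdot\mathcal P_{p-1}$. Iterating the Poincar\'e inequality gives $\av{(T\cdot\mathcal P_p)^2}\le p!^2(2\Lambda)^p|T|^2$.

So $\av{\mathcal P_p\otimes\mathcal P_k}$, read as a matrix with $p$ row indices and $k$ column indices, has bounded operator norm. These matrices are the derivatives at zero of $\exp[W_0(h+g)-W_0(h)-W_0(g)]$. They vanish when exactly one of $p,k$ is zero. Taking the logarithm expresses the cumulant of order $p+k$, split in the same way, as a finite combination of symmetrized tensor products of such matrices. \eop

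\subsection{Generating function and a first bound}

We let the radii of the spheres vary, and define
\begin{equation}
Z(h,s)=\int_{\mathbb R^{Nm}}e^{-\sigma\cdot\bar A\sigma/2+h\cdot\sigma}\prod_i\delta(|\sigma_i|^2-m-2s_i)\,d\sigma,\qquad W=\log Z.
\end{equation}
Let $x=(i,a)$ label a site and a component, and extend $J$ as $J\otimes I_m$. Rescaling the spheres gives, up to a constant,
\[
W(h,s)=\Psi(h,t)+\sum_i\Big[\Big(\frac m2-1\Big)\log\Big(1+\frac{2s_i}m\Big)-\bar A_{ii}s_i\Big],\qquad t_{(i,a)}=\sqrt{1+\frac{2s_i}m}-1,
\]
where
\[
\Psi(h,t)=\log\Big\langle\exp\Big[\sum_xh_x(1+t_x)\sigma_x+\sum_xt_x\sigma_x(J\sigma)_x+\frac12\sum_{x,x'}t_xt_{x'}J_{xx'}\sigma_x\sigma_{x'}\Big]\Big\rangle.
\]
Definition (\ref{abar}) says exactly that $\nabla_sW(0)=0$.

Regard all the $t_x$ as independent variables. A derivative of $\Psi$ at zero is then a sum of joint cumulants of the monomials $\sigma_x$, $\delta_{xx'}\sigma_x$, $\sigma_x(J\sigma)_x$ and $J_{xx'}\sigma_x\sigma_{x'}$. A cumulant of products is the sum, over the partitions of the factors that connect all the products, of the products of the cumulants of the blocks \cite{ls}. Each term is thus a connected product of cumulant tensors, with $J$ applied to some indices, and of the matrices $I$ and $J$. By Lemma~\ref{cum} and rules (a)--(c), every derivative tensor of $\Psi$ has norm at most $L$.

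Now apply the chain rule. A group of $j$ derivatives in $s$ falling on the same $t$ gives a factor $O(m^{-j})$ and a sum over the component $a$. This sum is a map of norm $\sqrt m$, and $m^{1/2-j}\le m^{-j/2}$. The $j$ site indices in the group are equal, which amounts to gluing with identity matrices.

Rule (a) does not apply to the term with a single derivative of $\Psi$. For $k$ derivatives in $s$, this term and the explicit part of $W$ are diagonal tensors of size $O(m^{1-k})$, and $m^{1-k}\le m^{-k/2}$ for $k\ge2$. Altogether,
\begin{equation}\label{first}
\|\partial_h^{2p}\partial_s^kW(0)\|_*\le L\,m^{-k/2}\qquad(2p+k\ge2).
\end{equation}

By $O(m)$ invariance, the Taylor series of $W$ depends on $h$ through the products $h_i\cdot h_j$. We write
\[
W=m\,\Phi(X,y),\qquad X_{ij}=\frac{h_i\cdot h_j}{2m},\qquad y=\frac sm.
\]
By polarization, a polynomial of degree $p$ in $X$ is determined by its values on positive semidefinite matrices of rank at most $p$. So $\Phi$ is well defined up to degree $m$. Each order of (\ref{Aexp}) will involve only finitely many degrees, and we take $m$ larger than these. For the remaining values of $m$, it suffices to enlarge $L_\ell$.

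Let $\phi_{p,k}=\partial_X^p\partial_y^k\Phi(0)$. It is $m^{p+k-1}$ times the restriction of the tensor in (\ref{first}) to the components $1,1,2,2,\dots,p,p$. Hence
\begin{equation}\label{second}
\phi_{0,1}=0,\qquad\|\phi_{p,k}\|_*\le L\,m^{p+k/2-1}\quad(2p+k\ge2).
\end{equation}

\subsection{Loop equations}

Integration by parts, and the constraints, give
\[
(\bar A\,\partial_hZ)_i+\partial_{s_i}\partial_{h_i}Z=h_iZ,\qquad\partial_{h_i}\cdot\partial_{h_i}Z=(m+2s_i)Z.
\]
Define the symmetric matrix $G$ and the vector $w$ by $d\Phi=\tr(G\,dX)+w\cdot dy$. Then $\partial_hW=Gh$, and the two equations become
\begin{align}
(\bar A+\diag w)\,G+\frac1m\mathcal DG&=I,&(\mathcal DG)_{ij}&=\partial_{y_i}G_{ij},\label{sd1}\\
\diag(G+2GXG)+\frac1m\mathcal D'G&=1+2y,&(\mathcal D'G)_i&=2\sum_{j,k}X_{jk}\,\partial_{X_{ik}}G_{ij}.\label{sd2}
\end{align}
In (\ref{sd1}) we removed a common factor $h$. This is valid in degrees below $m$, as one sees by differentiating at zero in the last component of $h$ and polarizing in the others. On Taylor coefficients, $\mathcal D$ and $\mathcal D'$ only set two indices equal, so rule (b) applies to them. Rule (c) applies to $\diag(w)G$ and to $\diag(GXG)$.

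We first improve (\ref{second}) to
\begin{equation}\label{third}
\|\phi_{p,k}\|_*\le L\,m^{(p+k-1)/2}.
\end{equation}
This holds for $p\le1$, and we proceed by induction on $p$. For $p\ge2$, differentiating (\ref{sd1}) gives
\[
\|\phi_{p,k}\|_*\le L\sum\|\phi_{p',k'+1}\|_*\|\phi_{p-p',k-k'}\|_*+\frac Lm\|\phi_{p,k+1}\|_*,
\]
where the sum runs over $0\le p'<p$ and $0\le k'\le k$ with $(p',k')\ne(0,0)$. Suppose that (\ref{third}) holds for this $p$ and all $k$ with an extra factor $m^\epsilon$. By (\ref{second}) this is true with $\epsilon=(p-1)/2$. An induction on $k$ in the last display replaces $\epsilon$ by $\max(\epsilon-\frac12,0)$. Indeed the terms with $p'\ge1$ have no extra factor, those with $p'=0$ involve a smaller $k$, and the last term gains $m^{-1/2}$. After $p-1$ such steps we obtain (\ref{third}).

Let $G_n$ and $w_n$ be the parts of degree $n$ in $(X,y)$, and let $g_n$ be the largest norm of their coefficient tensors. We have $G_0=C$, $w_0=0$ and $g_n\le Lm^{n/2}$. In degree zero, (\ref{sd1}) reads
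\begin{equation}\label{deg0}
\bar AC=I-\frac1m\mathcal DG_1.
\end{equation}
So $\|C-\bar A^{-1}\|\le L/\sqrt m$. For large $m$ this gives the claimed spectrum of $C$, and bounds $K$ and $H^{-1}$.

In degree $n\ge1$ we use (\ref{deg0}) to eliminate $\bar A$. The equations become $KG_n+\diag(w_n)C=\mathcal U_n$ and $\diag G_n=\mathcal V_n$, where
\begin{align*}
\mathcal U_n&=-\sum_{0<l<n}\diag(w_l)G_{n-l}+\frac1m\big[(\mathcal DG_1)KG_n-\mathcal DG_{n+1}\big],\\
\mathcal V_n&=2y\,\delta_{n1}-2\sum_{l+l'=n-1}\diag(G_lXG_{l'})-\frac1m\mathcal D'G_n.
\end{align*}
Their solution is
\begin{equation}\label{rec}
w_n=H^{-1}\big[\diag(C\,\mathcal U_n)-\mathcal V_n\big],\qquad G_n=C\,\mathcal U_n-C\diag(w_n)C.
\end{equation}
Since $n\ge1$, every coefficient tensor here has at least two indices. Rules (a)--(c) give
\[
g_n\le L\Big(1+\sum_{\substack{l,l'<n\\ l+l'\le n}}g_lg_{l'}+\frac{g_{n+1}+(1+g_1)g_n}m\Big).
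\]
Suppose that $g_n\le Lm^{\max(n-j,0)/2}$ for all $n$, which is true for $j=0$. An induction on $n$ in this inequality gives the same bound with $j+1$ in place of $j$. Hence $g_n\le L$ for every $n$.

Equation (\ref{rec}) now expresses $(G_n,w_n)$ as a polynomial in the lower degrees, plus $1/m$ times a polynomial in the degrees up to $n+1$. These polynomials are built from $C$, $K$ and $H^{-1}$, do not depend on $m$, and are bounded for $\|\cdot\|_*$. By induction on $\ell$, and on $n$ for each $\ell$, every $(G_n,w_n)$ has an expansion in $1/m$ with bounded coefficients and remainder $O(m^{-\ell})$. Inserting the expansion of $G_1$ in (\ref{deg0}) gives (\ref{Aexp}), together with a recursive formula for all the $A_l$.

At leading order, (\ref{rec}) gives
\begin{equation}\label{G1}
G_1=2\,C\diag\big(H^{-1}[y-\diag(CXC)]\big)\,C+O(1/m).
\end{equation}
Thus $\mathcal DG_1=2(C\circ H^{-1})C+O(1/m)$, which identifies $A_1$.

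Finally, the fourth cumulant of $\sigma_i^a,\sigma_j^b,\sigma_k^c,\sigma_l^d$ is $m^{-1}\delta_{ab}\delta_{cd}\,\phi_{2,0}(ij,kl)$ plus the two other pairings. Therefore
\[
\Var\Big(\frac12\sigma\cdot B\sigma\Big)=\frac m2\tr(BC)^2+\sum_{ijkl}B_{ij}B_{kl}\Big[\frac m4\phi_{2,0}(ij,kl)+\frac12\phi_{2,0}(ik,jl)\Big].
\]
The last term is $O(\|B\|_F^2)$, and (\ref{G1}) evaluates the preceding one. This proves (\ref{var}) and Proposition~\ref{prop}. \eop

\section{Effect of the pseudo-count}\label{s6}

We measure the inference error by the variance, under the true model, of the error on the energy:
\begin{equation}
\mathcal E(\alpha)=\Var\Big(\frac12\sigma\cdot\big[J^{PC}(\alpha)-J\big]\sigma\Big).
\end{equation}
This is also the variance of the log-likelihood ratio between the inferred and true models.

\begin{theorem}\label{t4}
Under the assumptions of Theorem~\ref{t2} or of Theorem~\ref{t3}, suppose that the correlations are extensive: $\sum_{i\ne j}C_{ij}^2\ge\delta N$ for some $\delta>0$. Then every minimizer $\alpha_{\rm opt}$ of $\mathcal E$ on $[0,1]$ satisfies
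\begin{equation}
\Big|\alpha_{\rm opt}-\frac{\alpha_1(C)}m\Big|\le\frac L{m^2},\qquad\alpha_1(C)=2\,\frac{\tr(C\circ C)^{-1}-N}{\tr(C^{-1}-I)^2},
\end{equation}
where $L$ also depends on $\delta$. Moreover $0<\alpha_1(C)<2$. If $\sum_{i\ne j}C_{ij}^4\ge\delta N$, then $1/(Lm)\le\alpha_{\rm opt}\le3/m$ for all $m\ge L$.
\end{theorem}

\subsection{Location of the optimum}

We may assume that $m$ is large, by increasing $L$. Completing a square shows that
\[
\mathcal B(B)=\min_{x\in\mathbb R^N}\tr\big[(B+\diag x)C\big]^2.
\]
Thus $\mathcal B$ ignores the diagonal of $B$, and is equivalent to $\|B\|_F^2$ on matrices with zero diagonal. We denote the associated bilinear form by the same letter.

Let $V=\off(K^2-K)$. Since $C(K^2-K)C=I-C$ has zero diagonal, $\mathcal B(V,B)=\tr B(I-C)$ for every symmetric $B$. In particular,
\begin{equation}\label{BV}
\mathcal B(V)=\tr(K-I)^2,\qquad\mathcal B(V,J_1)=2(\tr H^{-1}-N).
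\end{equation}
The first quantity lies between $N/L$ and $LN$. The second is positive, because $\tr H=N$ gives
\begin{equation}\label{pos}
\tr H^{-1}-N=\tr(H-I)^2H^{-1}\ge\frac1{\|C\|}\sum_{i\ne j}C_{ij}^4.
\end{equation}

Put $K_\alpha=[(1-\alpha)C+\alpha I]^{-1}$ and
\[
D_\alpha=J^{PC}(\alpha)-J^{MF}=-\alpha\off\big[K_\alpha(C-I)K\big].
\]
Then $\tr D_\alpha(I-C)=\alpha\tr K_\alpha(C-I)K(C-I)\ge\alpha N/L$, so that $\|D_\alpha\|_F\ge\alpha\sqrt N/L$. On the other hand, $\|J-J^{MF}\|_F\le L\sqrt N/m$. By (\ref{var}), the inequality $\mathcal E(\alpha_{\rm opt})\le\mathcal E(0)$ therefore forces $\alpha_{\rm opt}\le L/m$.

In this range, $D_\alpha=\alpha V+O(m^{-2})$ and $\partial_\alpha D_\alpha=V+O(m^{-1})$ in operator norm. Using (\ref{expan}) and the polarized form of (\ref{var}), we obtain
\[
\frac1m\mathcal E'(\alpha)=\alpha\,\mathcal B(V)-\frac1m\mathcal B(V,J_1)+O\Big(\frac N{m^2}\Big).
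\]
If $\alpha_{\rm opt}>0$, the derivative vanishes there, and (\ref{BV}) gives the claimed estimate. If $\alpha_{\rm opt}=0$, then $\mathcal E'(0)\ge0$ forces $0<\alpha_1\le L/m$, and the estimate holds again.

\subsection{Universal bounds on the optimal strength}

Fix a site $i$, with basis vector $e$, and let $x=H^{-1}e$. For any symmetric $B$ with $\diag B=e$, the Cauchy--Schwarz inequality gives
\[
x_i^2=(\tr B\diag x)^2\le\tr(KB)^2\;\,x\cdot Hx=x_i\tr(KB)^2.
\]
Hence $(H^{-1})_{ii}\le\tr(KB)^2$. Let $k=K_{ii}\ge1$ and $t=k/(2k-1)$, and choose $B=(1-2t)ee^T+t(ee^TC+Cee^T)$. Then
\[
\tr(KB)^2=(1-2t)^2k^2+4t(1-2t)k+2t^2(k+1)=\frac{k^2}{2k-1}.
\]
It follows that $(H^{-1})_{ii}-1\le(K_{ii}-1)^2$. We sum over $i$. Since $K$ is not diagonal, we get $\alpha_1<2$.

If $\sum_{i\ne j}C_{ij}^4\ge\delta N$, then (\ref{pos}) gives $\alpha_1\ge1/L$. The last statement of Theorem~\ref{t4} follows. \eop

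\section{Conclusion}

The explanation of large pseudo-counts proposed in \cite{barton} holds, for many-component spins, on networks much larger than $m$. For couplings of bounded norm, MF inference becomes exact on average as $m$ grows, whatever the phase of the system. Under the assumptions of Theorem~\ref{t2} or \ref{t3}, its error has a complete expansion in operator norm. If in addition a number of pairs proportional to $N$ have correlations of order one, the optimal pseudo-count at large $m$ is positive and of exact order $1/m$, although there is no sampling noise. Its leading coefficient can be computed from the correlation matrix alone.

Two limitations remain. We do not know whether the condition $m\ge L(1+\log N)$ in Theorem~\ref{t2} is necessary. It enters only through the maximum over sites in Lemma~\ref{self}. Also, our bounds do not reach $m=1$. For two spins, the coefficient $\alpha_1=2c^2(1-c^2)/(1+c^2)^2$ has maximum $1/4$, which is close to the value $0.2$ found for Ising spins in \cite{barton}. Whether $\alpha_1(C)$ is a useful pseudo-count for Ising data is a natural question for numerical study.

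\end{document}
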